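\documentclass{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\BF}{\mathcal{F}}
\newcommand{\BW}{\mathcal{W}}
\newcommand{\Kp}{\widetilde{\mathcal{B}}}

\title{A short proof of the relaxation theorem for the inexact Lanczos bidiagonalization%
\thanks{  }}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a matrix function $f(A)$ that can only be applied approximately, its leading
singular triplets may be computed by an inexact Lanczos bidiagonalization.
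Gaaf and Simoncini proved that the gap between the true and the computed residual
stays below a prescribed tolerance even if the errors in the products grow in inverse
proportion to the previous computed residual, provided that this residual is small
enough and that the corresponding approximate eigenvalue is separated from the unwanted
eigenvalues of the final projected matrix. Their proof rests on Stewart's perturbation
theorem for invariant subspaces. We give a short self-contained proof, with the same
constants and no additional hypothesis. The perturbation theorem is replaced by one
inequality for a difference of two seminorms, together with the fact that the powers of
a matrix with spectral radius less than one tend to zero.
\end{abstract}

\section{Introduction}
Given a matrix $A\in\C^{n\times n}$ and a function $f$ for which $f(A)$ is defined,
the Lanczos bidiagonalization approximates the leading singular triplets of $f(A)$
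from products of $f(A)$ and $f(A)^*$ with vectors. When $A$ is large, each product is
itself the outcome of an inner iteration, and it carries an error. The residual that the
method computes then differs from the true one, and the inner tolerances have to keep the
norm of this difference, the {\it residual gap}, under control.

For linear systems it is known that the inner tolerance can be relaxed as the outer
iteration converges \cite{BoF05},\cite{SiS03}. Simoncini \cite{Sim05} obtained a result of
this kind for eigenvalue problems, and Gaaf and Simoncini \cite[Theorem 6.2]{GaS15} carried
it over to the bidiagonalization. Their theorem bounds the gap after $m$ steps by
$\varepsilon_{out}$. It allows errors of size $\varepsilon_{out}/m$ at an ordinary step, and of
size $\delta\,\varepsilon_{out}/(2m\rho)$ at a step where a smallness condition and a separation
condition hold; here $\rho$ is the previous computed residual norm and $\delta$ is a
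measure of separation.

The difficulty lies in showing that the final projected matrix, which is not Hermitian,
has an eigenpair close to the one computed at an earlier step. In \cite{GaS15} this is
deduced from a theorem of Stewart, which constructs the eigenvector by solving a quadratic
equation. Our proof constructs nothing. Since the final eigenvector is given, it is enough
to know that a certain disc contains {\it some} eigenvalue. If it contained none, a scaled
inverse iteration would tend to zero, while a suitable difference of two seminorms would
start at a positive value and never decrease. The argument takes a few lines, it has no
exceptional cases, and it does not use the simplicity of the wanted eigenvalue,
which is assumed in \cite{GaS15}.

In section~\ref{sec:known} we go through the known ways of locating the eigenpair, and
say what we take from them. Section~\ref{sec:inexact} sets up the inexact recurrence and
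its residual gap. The spectral result is proved in section~\ref{sec:spectral} and the
relaxation theorem in section~\ref{sec:variable}. Section~\ref{sec:final} comments on the
constants and on the scope of the argument.

As for notation, $\|\cdot\|$ is the Euclidean norm, $^*$ the conjugate transpose, and
$\sigma_{\min}$ the smallest singular value. We write $\be_i$ for the $i$th coordinate
vector, $x_i$ for the $i$th entry of $\bx$, and $[\bx;\by]$ for $\bx$ stacked on top
of $\by$.

\section{Available techniques for locating the eigenpair}\label{sec:known}
After a shift and a unitary change of basis, the question concerns a matrix
$$
\begin{bmatrix} 0 & \bs^* \\ \br & C \end{bmatrix}, \qquad
4\,\|\br\|\,\|\bs\| < \delta^2, \qquad \delta=\sigma_{\min}(C).
$$
Such a matrix has an eigenvalue of modulus at most $2\|\br\|\|\bs\|/\delta$, with an
eigenvector $[1;\bp]$ such that $\|\bp\|\le 2\|\br\|/\delta$. This fact is due to
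Stewart \cite{Ste73},\cite[Theorem V.2.1]{StS90}. We know of three kinds of proof.

\begin{enumerate}
\item
The vector $\bp$ can be obtained from the Riccati equation
$C\bp=(\bs^*\bp)\bp-\br$. One sets up a nonlinear iteration, bounds its iterates by a
root of a scalar quadratic, and proves a contraction estimate. This is the proof behind
\cite{Sim05} and \cite{GaS15}; a recent streamlined version, based on the Banach fixed
point theorem, is given in \cite[Theorem 3.8]{Ala25}.

\item
The eigenvalue can be located by a counting or topological theorem. One may apply the
theorem of Rouch\'e, or that of Brouwer, to the equation
$\lambda=-\bs^*(C-\lambda I)^{-1}\br$. Alternatively, one may scale the matrix so that its block
Gerschgorin sets \cite{FeV62} are disjoint, and follow the eigenvalues along a homotopy; see,
e.g., \cite{BiH13} for this type of reasoning. Such arguments are brief, but they
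leave the existence of the eigenvalue to the quoted theorem.

\item
Struski and Tabor \cite{StT12} and Struski, Tabor and Zgliczy\'nski \cite{STZ14} use
invariant cones, and Stewart's result is recovered in \cite[Theorem 4.3]{STZ14}.
They attach a contraction rate and an expansion rate to two cones, find an annulus
free of eigenvalues, and split the space into two spectral subspaces. They then place each
subspace in its cone by means of the spectral radius formula, and compare dimensions.
\end{enumerate}

The third approach is the closest to ours. The elementary estimates (\ref{eqn:rows})
below also underlie \cite[Theorem 2.10]{STZ14}, and powers of the inverse are used in
\cite[Theorem 3.2]{STZ14}. Our simplification is to merge the two estimates into the single
inequality (\ref{eqn:key}), which holds for {\it all} vectors and is applied along one
orbit. The cones and their rates, the annulus, the spectral splitting and the dimension
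count are then unnecessary. Ruling out convergence to zero by a monotone function of
indefinite sign is the classical device of Lyapunov's instability theorem; see, e.g.,
\cite{LaS86}. Bounding eigenvector components from one block row of the eigenvalue equation
is also standard; see, e.g., \cite{Nak12}.

The only result we quote is the following \cite[Theorem 5.6.12]{HoJ13}:
{\it if all eigenvalues of a square matrix $L$ have modulus less than one, then
$L^j\to0$ as $j\to\infty$.}\footnote{For completeness: $L$ is similar to an upper triangular
matrix $R$. With $D={\rm diag}(1,t,t^2,\ldots)$, the matrix $D^{-1}RD$ has entries
$r_{i\ell}\,t^{\ell-i}$, so its $\infty$-norm is less than one for small $t>0$.}

\section{The inexact recurrence and its residual gap}\label{sec:inexact}
We adopt the setting of \cite[section 4]{GaS15}. The process starts from a unit vector
$\bv_1$. Step $k$ computes $f(A)\bv_k+\bg_k^{(1)}$ and orthonormalizes it against
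$\bu_1,\ldots,\bu_{k-1}$ to get $\bu_k$. It then computes $f(A)^*\bu_k+\bg_k^{(2)}$ and
orthonormalizes it against $\bv_1,\ldots,\bv_k$ to get $\bv_{k+1}$. The vectors
$\bg_k^{(1)},\bg_k^{(2)}$ are the errors in the two products; all other operations are
taken to be exact. With the first $m$ vectors of each family as the columns of
$U_m$, $V_m$, $G_m^{(1)}$, $G_m^{(2)}$, we have
\begin{equation}\label{eqn:rec}
\begin{aligned}
f(A)V_m+G_m^{(1)} &= U_mM_m,\\
f(A)^*U_m+G_m^{(2)} &= V_mT_m+t_{m+1,m}\bv_{m+1}\be_m^*,
\end{aligned}
\end{equation}
where $M_m$ is upper triangular and $T_m=(t_{ij})$ is upper Hessenberg. For $k\le m$ let $M_k$,
$T_k$ be their leading $k\times k$ blocks, and put
$$
\BF=\begin{bmatrix}0&f(A)\\ f(A)^*&0\end{bmatrix},\qquad
\BW_{2m}=\begin{bmatrix}U_m&0\\0&V_m\end{bmatrix},\qquad
\Kp_{2k}=\begin{bmatrix}0&M_k\\T_k&0\end{bmatrix}.
$$
The {\it computed residual} of a unit eigenvector $[\bx;\by]$ of $\Kp_{2k}$, with
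$\bx,\by\in\C^k$, is $\br_{2k}=t_{k+1,k}\,x_k\,[0;\bv_{k+1}]$.

Let $(\theta,\bq)$ be an eigenpair of $\Kp_{2m}$, with $\bq=[\bx;\by]$ of unit norm. Its
{\it true residual} is $\BF\BW_{2m}\bq-\theta\BW_{2m}\bq$. Multiplying the two relations in
(\ref{eqn:rec}) by $\by$ and $\bx$, respectively, gives
$$
(\BF\BW_{2m}\bq-\theta\BW_{2m}\bq)-\br_{2m}
=-\sum_{k=1}^m\begin{bmatrix}y_k\,\bg_k^{(1)}\\ x_k\,\bg_k^{(2)}\end{bmatrix}.
$$
Hence, with $\gamma_k=\max\{\|\bg_k^{(1)}\|,\|\bg_k^{(2)}\|\}$, the triangle inequality yields,
as in \cite[(4.4)]{GaS15},
\begin{equation}\label{eqn:gap}
\|(\BF\BW_{2m}\bq-\theta\BW_{2m}\bq)-\br_{2m}\|\le\sum_{k=1}^m\gamma_k\,\|[x_k;y_k]\| .
\end{equation}

\section{Relaxing the accuracy of the products}\label{sec:relax}
By (\ref{eqn:gap}), a large error at step $k$ does no harm if $x_k$ and $y_k$ are
correspondingly small. We first prove an eigenvector bound for a general matrix, and then
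apply it to a shift of $\Kp_{2m}$.

\subsection{A spectral property of approximate eigenpairs}\label{sec:spectral}
In the next statement $(0,\bw)$ plays the role of an approximate eigenpair of $K$, with right
and left residual norms $\rho$ and $\eta$.

\begin{proposition}\label{prop:disc}
Let $K\in\C^{N\times N}$ with $N\ge2$, let $[\bw,Y]$ be a unitary matrix whose first column
satisfies $\bw^*K\bw=0$, and set
\begin{equation}\label{eqn:quantities}
\rho=\|K\bw\|,\qquad \eta=\|K^*\bw\|,\qquad \delta=\sigma_{\min}(Y^*KY).
\end{equation}
If $0\le c<\delta$ and $\rho\eta\le c(\delta-c)$, then $K$ has an eigenvalue of modulus at
most $c$. Moreover, every eigenvector $\bq$ belonging to such an eigenvalue satisfies
\begin{equation}\label{eqn:vector}
(\delta-c)\,\|Y^*\bq\|\le\rho\,|\bw^*\bq| .
\end{equation}
\end{proposition}

\begin{proof}
For any $\bz\in\C^N$, the splitting $\bz=\bw(\bw^*\bz)+Y(Y^*\bz)$ gives
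\begin{equation}\label{eqn:rows}
|\bw^*K\bz|\le\eta\,\|Y^*\bz\|,\qquad
\|Y^*K\bz\|\ge\delta\,\|Y^*\bz\|-\rho\,|\bw^*\bz| .
\end{equation}
The second estimate with $\bz=\bq$ proves (\ref{eqn:vector}), because
$\|Y^*K\bq\|\le c\|Y^*\bq\|$.

Now let $\psi(\bz)=(\delta-c)\,|\bw^*\bz|-\eta\,\|Y^*\bz\|$. By (\ref{eqn:rows}) and
$\rho\eta\le c(\delta-c)$,
\begin{equation}\label{eqn:key}
\psi(K\bz)\ \le\ \rho\eta\,|\bw^*\bz|-c\eta\,\|Y^*\bz\|\ \le\ \psi(c\bz)
\qquad\mbox{for all }\bz .
\end{equation}
Suppose that every eigenvalue of $K$ has modulus greater than $c$. Then $L=cK^{-1}$
exists and $L^j\to0$. Applied to $K^{-1}\bz$, inequality (\ref{eqn:key}) reads
$\psi(\bz)\le\psi(L\bz)$. Therefore
$$
0<\delta-c=\psi(\bw)\le\psi(L^j\bw)\longrightarrow 0 \qquad (j\to\infty),
$$
a contradiction.
\end{proof}

\subsection{Variable accuracy and the residual gap}\label{sec:variable}
Let $2\le k\le m$, and let $(\mu,[\hat\bx;\hat\by])$ be an eigenpair of $\Kp_{2(k-1)}$ with a
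unit eigenvector. We associate with it
\begin{equation}\label{eqn:Kw}
K=\Kp_{2m}-\mu I,\qquad \bw=[\hat\bx;0;\hat\by;0]\in\C^{2m},
\end{equation}
where each zero block has length $m-k+1$. Thus entries $k$ and $m+k$ of $\bw$ vanish.
Since $M_m$ is upper triangular and $T_m$ is upper Hessenberg,
$$
K\bw=t_{k,k-1}\,\hat x_{k-1}\,\be_{m+k},
$$
so that $\bw^*K\bw=0$ and $\|K\bw\|=\|\br_{2(k-1)}\|$. Complete $\bw$ to a unitary matrix $[\bw,Y]$,
and define $\rho,\eta,\delta$ by (\ref{eqn:quantities}). These numbers depend on $k$ and on
the chosen eigenpair; in the notation of \cite{GaS15},
$$
\rho=\|\br_{2(k-1)}\|,\qquad \eta=\|\bs_{2m}\|,\qquad \delta=\delta_{2m,2(k-1)} .
$$
Given an eigenvalue $\theta$ of $\Kp_{2m}$, the two conditions for relaxing step $k$ are
\begin{gather}
\delta>0\quad\mbox{and}\quad 4\rho\eta\le\delta^2, \label{eqn:small}\\
|\lambda-\mu|>\frac{2\rho\eta}{\delta}\quad
\mbox{for every eigenvalue $\lambda\ne\theta$ of $\Kp_{2m}$}. \label{eqn:sep}
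\end{gather}

\begin{theorem}\label{th:main}
Suppose that $m$ steps of the inexact bidiagonalization have been completed. Let $(\theta,\bq)$ be
an eigenpair of $\Kp_{2m}$ with $\|\bq\|=1$, and let $\varepsilon_{out}>0$. Suppose that each
$k\in\{1,\ldots,m\}$ satisfies at least one of the following:
\begin{itemize}
\item[{\rm(a)}] $\gamma_k\le\varepsilon_{out}/m$;
\item[{\rm(b)}] $k>1$, and some eigenpair of $\Kp_{2(k-1)}$ satisfies {\rm(\ref{eqn:small})},
{\rm(\ref{eqn:sep})} and $(2\rho/\delta)\,\gamma_k\le\varepsilon_{out}/m$.
\end{itemize}
Then the residual gap obeys
$\|(\BF\BW_{2m}\bq-\theta\BW_{2m}\bq)-\br_{2m}\|\le\varepsilon_{out}$.
\end{theorem}

\begin{proof}
Write $\bq=[\bx;\by]$. We show that each of the $m$ terms in (\ref{eqn:gap}) is at most
$\varepsilon_{out}/m$. In case (a) this follows from $\|\bq\|=1$.

In case (b), take $K$ and $\bw$ from (\ref{eqn:Kw}) and $c=2\rho\eta/\delta$. By (\ref{eqn:small})
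we have $\delta-c\ge\delta/2>0$, hence $c(\delta-c)\ge\rho\eta$. Proposition~\ref{prop:disc}
provides an eigenvalue of $\Kp_{2m}$ at distance at most $c$ from $\mu$, and by (\ref{eqn:sep})
this eigenvalue is $\theta$. So (\ref{eqn:vector}) holds for $\bq$. Entries $k$ and $m+k$ of
$YY^*\bq=\bq-\bw(\bw^*\bq)$ are $x_k$ and $y_k$, whence
$$
\gamma_k\,\|[x_k;y_k]\|\le\gamma_k\,\|Y^*\bq\|\le\frac{\rho\,\gamma_k}{\delta-c}
\le\frac{2\rho\,\gamma_k}{\delta}\le\frac{\varepsilon_{out}}{m},
$$
as required.
\end{proof}

Theorem~\ref{th:main} contains \cite[Theorem 6.2]{GaS15}. Indeed, condition (6.3) of that paper
is (\ref{eqn:small}) with strict inequality, its condition (6.4) is (\ref{eqn:sep}), and the two
tolerances in its rule (6.5) give (b) and (a), respectively. The term by term treatment of
(\ref{eqn:gap}) is that of \cite{Sim05},\cite{GaS15}.

\section{Final considerations}\label{sec:final}
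We have derived the relaxation theorem from the triangle inequality and the decay of matrix
powers. No nonlinear equation is solved, and no fixed point theorem, complex analysis or
continuity of eigenvalues is invoked.

The short argument loses nothing in the constants. Under (\ref{eqn:small}), the smallest
value of $c$ allowed in Proposition~\ref{prop:disc} is
$$
c_*=\tfrac12\Big(\delta-\sqrt{\delta^2-4\rho\eta}\,\Big).
$$
With $c=c_*$, the proof of Theorem~\ref{th:main} shows that $2\rho\eta/\delta$ may be lowered to
$c_*$ in (\ref{eqn:sep}), and $2\rho/\delta$ to $\rho/(\delta-c_*)$ in (b). This is the
root that also appears in the Riccati and cone approaches; cf.\ \cite[Lemma 4.1]{STZ14}.
For this value both bounds of the proposition are attained by
$$
K=\begin{bmatrix}0&-\eta\\ \rho&\delta\end{bmatrix},\qquad \bw=\be_1,
$$
since $K$ has eigenvalues $c_*\le\delta-c_*$, and $[\delta-c_*;-\rho]$ is an eigenvector for $c_*$.

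Stewart's theorem and the cone method also treat invariant subspaces of higher dimension,
which the relaxation theorem does not need and which we have not considered. Finally, as in
\cite{GaS15}, conditions (\ref{eqn:small}) and (\ref{eqn:sep}) involve the final matrix $\Kp_{2m}$, so an
implementation has to work with estimates; we refer to \cite[section 7]{GaS15} for this aspect.

\end{document}
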